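\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Width of Magnetic Laplacian Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian autoencoders turn the eigenvectors of a graph into node embeddings, from which a bilinear decoder reads off the edges. Siraudin and Morris justified this design for directed acyclic graphs (DAGs) by proving that the magnetic Laplacian positional encoding (mLPE) is sufficiently out-adjacency-identifying. However, their proof uses $2n$ coordinates for each of the $n$ nodes, so it gives no compression. We determine the required width up to an absolute constant. For directed graphs with at most $n$ nodes, degeneracy at most $k$, and eigenvalue multiplicities at most $\mu$, a single mLPE of width $\min\{2n-2,\,3(2k+1)(2\mu+1)\}$ reconstructs every graph exactly from every eigenbasis. Conversely, identifying out-adjacency from every eigenbasis requires width $\frac14\min\{n,k\mu\}$, already for DAGs. For unrestricted directed graphs the optimal width is $2n-O(\log n)$, and exactly $2n-2$ when $n$ is a power of two. Finally, almost every tree requires width $\Omega(n)$, whichever equivariant decoder is used. The lower bounds come from the topology of the space of eigenbases.
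\end{abstract}

\section{Introduction}

A latent generative model for graphs stores each node as a short vector and relies on a decoder to restore the edges. Since one wrong edge can ruin a molecule or a circuit, the autoencoder should come with a reconstruction guarantee. For DAGs, Siraudin and Morris~\cite[Theorem~4.1]{sm} provide one. They show that the \emph{magnetic Laplacian positional encoding} (mLPE) can approximate node embeddings whose bilinear scores are maximal precisely at the out-neighbors of each node.

The embeddings in their proof are the real and imaginary parts of $U\Lambda^{1/2}$, where $U\Lambda U^*$ is the magnetic Laplacian. They have width $2n$, and hence twice as many entries as the adjacency matrix. In contrast, the models trained in~\cite{sm} have latent width $16$ or $24$, and their efficiency depends on this width staying small as graphs grow.

To close this gap, it is not enough to show that each graph has some short embedding. The encoder receives an \emph{eigenbasis}, which is determined only up to a unitary transformation of each eigenspace, and it must compute the embedding continuously and equivariantly from whichever basis it is given. Nor can it ignore the choice of basis. A basis-invariant encoder gives automorphic nodes equal embeddings~\cite{lim}, even if their neighborhoods differ. We therefore ask when three requirements can be met together.
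\textbf{(R1)} One parameter setting reconstructs all graphs of a given class exactly.
\textbf{(R2)} It does so from every eigenbasis.
\textbf{(R3)} Its width does not grow with the number of nodes.

\paragraph{Present work}
We answer this question in terms of the degeneracy $k$ and the largest eigenvalue multiplicity $\mu$. Specifically, we
\begin{enumerate}
\item reduce the width in the theorem of~\cite{sm} from $2n$ to $\min\{2n-2,\,3(2k+1)(2\mu+1)\}$, while extending it to all directed graphs and to exact reconstruction by one network for all graphs and eigenbases;
\item prove that this width is optimal up to an absolute constant for all $n$, $k$, and $\mu$, even on DAGs, and find the optimum for unrestricted directed graphs up to an additive $\log_2 n$;
\item show that sparsity alone does not suffice: for almost every tree, reconstruction from all eigenbases needs linear width, regardless of the equivariant decoder.
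\end{enumerate}

\emph{In short, the worst-case cost per node of identifying adjacency from an arbitrary eigenbasis is $\Theta(\min\{n,k\mu\})$ coordinates.}

\section{Related work}

\paragraph{Spectral positional encodings}
M\"uller and Morris~\cite{mm} introduced adjacency-identifying encodings and established the property for the Laplacian encoding of undirected graphs. The closest work to ours is its extension to DAGs~\cite{sm}, based on the magnetic Laplacian; see also~\cite{geisler}. Neither paper reduces the width below the number of nodes. Lim et al.~\cite{lim} show that sign- and basis-invariant networks merge automorphic nodes. Dym et al.~\cite{dym} give topological obstructions to continuous canonicalization, and Hordan et al.~\cite{hordan} canonicalize eigenvectors of graphs with simple spectrum. Our lower bounds are in the spirit of~\cite{dym}, but they measure how many coordinates continuous symmetry breaking costs.

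\paragraph{Exact low-dimensional embeddings}
Polynomials on the moment curve give sign representations of rank $2\Delta+1$ for graphs of maximum degree $\Delta$~\cite{afr,chan20}. Chanpuriya et al.~\cite{chan23} obtain rank $O(k^2)$ for undirected graphs of arboricity $k$ by assigning each edge to one endpoint and multiplying two such representations. We borrow both the polynomials and the assignment of edges. Recent work studies margins of retrieval embeddings~\cite{bangachev} and embeddings of reachability in DAGs~\cite{gokhale}. In these papers, the embedding is chosen freely for each instance. It need not be a continuous equivariant function of an eigenbasis, so multiplicities play no role.

\paragraph{Neighborly and regular maps}
Kalai and Wigderson~\cite{kw} construct $k$-neighborly embeddings of $\Rb^m$ in dimension $O(k^2m)$. We only need a version for well-separated points, which we derive from colored covers in the style of Ostrand~\cite{ostrand}. Our lower bounds use the method of Cohen and Handel~\cite{ch}, who obstructed linear independence by dual Stiefel--Whitney classes. The use of Dickson invariants and binary expansions follows Blagojevi\'c et al.~\cite{blz}. These authors work on configuration spaces, whereas we work on spaces of eigenbases.

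\section{Background}

\paragraph{Notations}
A \emph{digraph} $G$ has node set $[N]=\{1,\dots,N\}$ and an adjacency matrix $A\in\{0,1\}^{N\times N}$ with zero diagonal. Antiparallel edges are allowed. Neighbors and degrees refer to the underlying simple undirected graph. The \emph{degeneracy} is the least $k$ such that every nonempty subgraph has a node of degree at most $k$. We write $M_i$ for the $i$-th row of a matrix $M$ and $e_i$ for the $i$-th unit vector.

Throughout, we fix $q$ such that $\omega\coloneqq e^{2\pi\mathrm{i}q}$ is not real, as the decoder of~\cite{sm} also requires. The \emph{magnetic Laplacian} $L$ has the degrees on its diagonal. For $i\neq j$, the entry $-L_{ij}$ equals $\omega$, $\bar\omega$, $1$, or $0$ when $(A_{ij},A_{ji})$ equals $(1,0)$, $(0,1)$, $(1,1)$, or $(0,0)$, respectively. Thus $L$ determines $G$. It is Hermitian, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_N\le 2N$. With $\Lambda\coloneqq\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, the set of \emph{eigenbases} is
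\[
\cB(G)\coloneqq\{U\in\mathrm{U}(N): L=U\Lambda U^*\}.
\]
Let $\cC(n,k,\mu)$ be the class of digraphs with at most $n$ nodes, degeneracy at most $k$, and no eigenvalue of multiplicity above $\mu$. Let $\cD(n,k,\mu)$ be its subclass of DAGs, and let $\cC(n)$ be the class of all digraphs with at most $n$ nodes.

\subsection{Out-adjacency-identifying positional encodings}

For node embeddings $P\in\Rb^{N\times d}$, the decoder of~\cite{sm} computes a linear combination of two query--key products. The resulting score matrices are exactly those of the form $S=PWP^\top$ with $W\in\Rb^{d\times d}$. We call $P$ \emph{out-adjacency-identifying} if there is a $W$ such that, for every node $i$ with an outgoing edge and every node $j$,
\begin{equation}\label{eq:id}
S_{ij}=\max_l S_{il}\iff A_{ij}=1 .
\end{equation}
In~\cite{sm}, this condition is stated for all rows. It cannot hold in the row of a sink, since every row has a maximum, so we exempt those rows. Our constructions satisfy a stronger condition that also covers sinks: for a constant $\kappa$ and all $i,j$,
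\begin{equation}\label{eq:margin}
S_{ij}=\kappa\ \text{ if }A_{ij}=1,\qquad S_{ij}\le\kappa-1\ \text{ if }A_{ij}=0 .
\end{equation}

\paragraph{mLPE}
An mLPE of \emph{width} $d$ maps $(U,\Lambda)$ to $\rho(H)\in\Rb^{N\times d}$, where
\[
H_i\coloneqq\sum_{j=1}^N\phi\big(\Re U_{ij},\,\Im U_{ij},\,\lambda_j+\epsilon_j\big).
\]
Here, $\epsilon$ is a parameter vector, $\phi$ is a multilayer perceptron (MLP), and $\rho$ is a permutation-equivariant network. Activations are continuous and non-polynomial. The width is the dimension passed to the decoder; hidden dimensions are unrestricted. Our lower bounds allow any $\rho$, including message passing on $G$. Our upper bounds use a single DeepSet layer,
\begin{equation}\label{eq:rho}
\rho(H)_i=\rho_2\Big(H_i,\ \sum_{l=1}^N\rho_1(H_l)\Big),
\end{equation}
with MLPs $\rho_1,\rho_2$, so the network reads only spectral data. We call $\rho$ \emph{row-wise} if the sum is absent.

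\paragraph{Uniform identification}
Let $\cC$ be a finite class of digraphs that is closed under relabeling. Its inputs $(U,\Lambda)$ form a compact space $\cX(\cC)$, the disjoint union of the spaces $\cB(G)$ for $G\in\cC$. An \emph{encoder} of width $d$ is a continuous map $F$ on $\cX(\cC)$ with $F(U,\Lambda)\in\Rb^{N\times d}$ and $F(\Pi U,\Lambda)=\Pi F(U,\Lambda)$ for all permutation matrices $\Pi$. Every mLPE is an encoder, and so is every uniform limit of mLPEs.

Let $d^*(\cC)$ be the least $d$ for which some sequence of mLPEs of width $d$ converges uniformly on $\cX(\cC)$ to a map whose values are all out-adjacency-identifying. This is the notion of \emph{sufficient} identification from~\cite{sm}, with the added demand that the parameters depend on neither the graph nor the eigenbasis.

\section{Optimal Width for Laplacian Autoencoders}

We now state our results and outline the ideas behind them. Full proofs are in Appendix~\ref{app:proofs}.

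\subsection{Degeneracy and multiplicity}

\begin{theorem}\label{th:main}
For all integers $n\ge2$ and $k,\mu\ge1$,
\[
\tfrac14\min\{n,k\mu\}\ \le\ d^*(\cD(n,k,\mu))\ \le\ d^*(\cC(n,k,\mu))\ \le\ \min\{2n-2,\ 3(2k+1)(2\mu+1)\}.
\]
At the width on the right, the limiting embeddings satisfy~\eqref{eq:margin} with one $W$ and one $\kappa$ for all inputs. Moreover, a single mLPE of this width recovers $A$ exactly, by thresholding the scores at $\kappa-\frac12$, for every $G\in\cC(n,k,\mu)$ and every $U\in\cB(G)$.
\end{theorem}

Hence both optimal widths are $\Theta(\min\{n,k\mu\})$, with absolute constants. For example, planar digraphs have degeneracy at most five, so width $33(2\mu+1)$ suffices for them at any size.

\paragraph{Upper bound}
The encoder first superimposes all eigenspaces in one copy of $\Cb^\mu$, at rapidly decreasing scales. The distance between two nodes within an eigenspace does not depend on the basis. Thus the first eigenspace that separates two nodes outweighs all later ones, and every eigenbasis yields well-separated node identifiers. Next, each node stores polynomials that vanish at the identifiers of at most $k$ of its neighbors. A second hierarchy of scales lets a bilinear form consult the endpoint that stores a given edge.

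\paragraph{Lower bound}
We construct a DAG with $k$ commuting involutions, each of which exchanges a distinguished pair of nodes. Condition~\eqref{eq:id} forces the $k$ differences of their embeddings to be linearly independent. Each involution negates a family of eigenvectors parametrized by a unitary group $\mathrm{U}(m)$, where $m$ can be taken of order $\min\{\mu,n/k\}$. A Borsuk--Ulam-type argument shows that each difference costs $2m$ coordinates and that these costs add up.

\subsection{Extending to all digraphs}

Without restrictions on the graph, the leading constant $2$ is optimal.

\begin{theorem}\label{th:all}
Let $n\ge2$, and let $\alpha(n)$ be the number of ones in its binary expansion. Then
\[
2n-1-\alpha(n)\ \le\ d^*(\cC(n))\ \le\ 2n-2,
\]
and the upper bound holds with a row-wise $\rho$. In particular, $d^*(\cC(n))=2n-2$ if $n$ is a power of two.
\end{theorem}

Every invertible $P\in\Rb^{n\times n}$ is out-adjacency-identifying, so no argument about a single embedding can give a lower bound above $n$. The extra factor is caused by the choice of eigenbasis.

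\subsection{Extending to arbitrary decoders}

The autoencoder of~\cite{sm} applies a further network to the bilinear scores. One might hope that a stronger decoder of this kind makes bounded width possible for all sparse graphs. It does not. By an \emph{equivariant decoder}, we mean any map $\mathrm{Dec}\colon\Rb^{n\times d}\to\Rb^{n\times n}$ with $\mathrm{Dec}(\Pi P)=\Pi\,\mathrm{Dec}(P)\,\Pi^\top$. It need not be continuous.

\begin{theorem}\label{th:trees}
There is an absolute constant $c>0$ such that a $1-o(1)$ fraction of the labeled trees on $n$ nodes have the following property. Let $G$ be any orientation of the tree. If an encoder $F$ of width $d$ and an equivariant decoder satisfy $\mathrm{Dec}(F(U,\Lambda))=A$ for all $U\in\cB(G)$, then $d\ge cn$.
\end{theorem}

Both maps may be tailored to $G$, and the encoder may use only some of the eigenvectors. The proof also gives explicit trees with $d\ge(n-1)/2$ for infinitely many $n$.

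\section{Limitations and possible remedies}

Like the theorem of~\cite{sm}, our upper bounds concern expressivity. They use the full eigenbasis and do not bound hidden dimensions, numerical precision, or training time. The bound $O(k\mu)$ uses the sum over nodes in~\eqref{eq:rho}. The encoder of~\cite{sm} permits this, but their proof only needs a row-wise $\rho$. For one fixed graph and eigenbasis, our embeddings can also be computed row-wise, because the rows of $U$ are distinct. We do not know whether a row-wise $\rho$ achieves $O(k\mu)$ uniformly.

Our lower bounds are worst-case over eigenbases. They do not rule out small width for a fixed eigensolver or for most random bases, which suggests canonicalization or randomization as remedies. The lower bounds in Theorems~\ref{th:main} and~\ref{th:all} use the exact condition~\eqref{eq:id}, including its ties and its diagonal, whereas Theorem~\ref{th:trees} does not. Finally, for unrestricted DAGs our proofs place the optimum between $n-1$ and $2n-2$, and the leading constant remains open.

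\section{Conclusion}

We strengthened the reconstruction guarantee for the mLPE from width $2n$ to width $O(\min\{n,k\mu\})$, uniformly over digraphs and eigenbases, and proved a matching lower bound. Exact reconstruction from node embeddings of fixed dimension is therefore possible on sparse graphs with bounded multiplicities. Without a bound on multiplicities, reconstruction from every eigenbasis requires linear width even on typical trees.

\begin{thebibliography}{99}\small
\bibitem{aldous} D.~Aldous. Asymptotic fringe distributions for general families of random trees. \emph{Ann. Appl. Probab.}, 1, 1991.
\bibitem{afr} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.
\bibitem{bangachev} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
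\bibitem{bb} P.~F. Baum and W.~Browder. The cohomology of quotients of classical groups. \emph{Topology}, 3, 1965.
\bibitem{blz} P.~V.~M. Blagojevi\'c, W.~L\"uck, and G.~M. Ziegler. On highly regular embeddings. \emph{Trans. Amer. Math. Soc.}, 368, 2016.
\bibitem{chan20} S.~Chanpuriya, C.~Musco, K.~Sotiropoulos, and C.~Tsourakakis. Node embeddings and exact low-rank representations of complex networks. \emph{NeurIPS}, 2020.
\bibitem{chan23} S.~Chanpuriya, R.~A. Rossi, A.~Rao, T.~Mai, N.~Lipka, Z.~Song, and C.~Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. \emph{NeurIPS}, 2023.
\bibitem{ch} F.~R. Cohen and D.~Handel. $k$-regular embeddings of the plane. \emph{Proc. Amer. Math. Soc.}, 72, 1978.
\bibitem{dym} N.~Dym, H.~Lawrence, and J.~W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem{geisler} S.~Geisler et al. Transformers meet directed graphs. \emph{ICML}, 2023.
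\bibitem{gokhale} P.~Gokhale, P.~Indyk, Y.~Liu, S.~Silwal, T.~C. Wang, and H.~Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.
\bibitem{hordan} S.~Hordan, N.~Dym, and T.~Seppelt. Weisfeiler--Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
\bibitem{janson} S.~Janson. Simply generated trees, conditioned Galton--Watson trees, random allocations and condensation. \emph{Probab. Surv.}, 9, 2012.
\bibitem{kw} G.~Kalai and A.~Wigderson. Neighborly embedded manifolds. \emph{Discrete Comput. Geom.}, 40, 2008.
\bibitem{leshno} M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
\bibitem{lim} D.~Lim, J.~Robinson, S.~Jegelka, and H.~Maron. Expressive sign equivariant networks for spectral geometric learning. \emph{NeurIPS}, 2023.
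\bibitem{ms} J.~Milnor and J.~Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.
\bibitem{mm} L.~M\"uller and C.~Morris. Aligning transformers with Weisfeiler--Leman. \emph{ICML}, 2024.
\bibitem{segol} N.~Segol and Y.~Lipman. On universal equivariant set networks. \emph{ICLR}, 2020.
\bibitem{sm} A.~Siraudin and C.~Morris. Principled latent diffusion for graphs via Laplacian autoencoders. arXiv:2601.13780, 2026.
\bibitem{wilkerson} C.~Wilkerson. A primer on the Dickson invariants. \emph{Contemp. Math.}, 19, 1983.
\bibitem{zaheer} M.~Zaheer et al. Deep sets. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Additional Background}\label{app:back}

We collect the standard results used in the proofs.

\paragraph{Universal approximation}
MLPs with a continuous non-polynomial activation approximate every continuous function uniformly on compact sets~\cite{leshno}.

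\paragraph{Characteristic classes}
All cohomology has coefficients in $\Fb_2$; see~\cite{ms}. For a finite group $\Gamma$ acting on a compact manifold $Y$, put $Y_\Gamma\coloneqq E\Gamma\times_\Gamma Y$. A real representation $V$ of $\Gamma$ defines a vector bundle over $B\Gamma$ and, by pullback, over $Y_\Gamma$. We write $w(V)$ for its total Stiefel--Whitney class and $\bar w(V)\coloneqq w(V)^{-1}$. If the bundle embeds in a trivial bundle of rank $d$, then $\bar w(V)$ is the total class of a complement, so $\bar w_j(V)=0$ for $j>d-\dim V$.

For a vector bundle over $X$ with top Stiefel--Whitney class $e$ and sphere bundle $X'$, the Gysin sequence gives an exact sequence of $H^*(X)$-modules
\begin{equation}\label{eq:gysin}
0\to H^*(X)/eH^*(X)\to H^*(X')\to\{u\in H^*(X):eu=0\}\to0 .
\end{equation}

\paragraph{Dickson invariants}
For $\Gamma=\Zb_2^t$, we have $H^*(B\Gamma)=\Fb_2[x_1,\dots,x_t]$. The \emph{reduced regular representation} consists of the real functions on $\Gamma$ with sum zero. It is the sum of the nontrivial characters, so its total class is $\prod_{\ell\ne0}(1+\ell)$, where $\ell$ ranges over the linear forms. This product equals $1+Q_0+\dots+Q_{t-1}$, where $Q_s$ is the Dickson invariant of degree $2^t-2^s$. The $Q_s$ are algebraically independent, and $\Fb_2[x_1,\dots,x_t]$ is a free module over $\Fb_2[Q_0,\dots,Q_{t-1}]$. In particular, they form a regular sequence~\cite{wilkerson}.

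\paragraph{Random trees}
Root a uniformly random labeled tree on $n$ nodes at a uniformly random node. The \emph{fringe subtree} at a node consists of that node and its descendants. For each fixed rooted tree $T$, the fraction of nodes whose fringe subtree is isomorphic to $T$ converges in probability to a positive constant, namely the probability that a Poisson$(1)$ Galton--Watson tree is isomorphic to $T$; see~\cite{aldous} and~\cite[Theorem~7.12]{janson}.

\section{Proofs}\label{app:proofs}

\subsection{Constructing the encodings}

We first reduce the problem to constructing encoders. The argument is the usual one for DeepSets~\cite{zaheer,segol}. As in~\cite{mm,sm}, the vector $\epsilon$ serves to tell the columns apart.

\begin{lemma}\label{lem:real}
Let $\cC\subseteq\cC(n)$ be closed under relabeling. Every encoder $F$ on $\cX(\cC)$ is a uniform limit of mLPEs of the same width with $\rho$ as in~\eqref{eq:rho}. If $F(U,\Lambda)_i$ depends only on $U_i$ and the eigenvalues, both padded with zeros to length $n$, then $\rho$ can be row-wise.
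\end{lemma}

\begin{proof}
Put $\epsilon_j\coloneqq3nj$. The intervals $\epsilon_j+[0,2n]$ are disjoint, so there is a continuous $\phi\colon\Rb^3\to\Rb^{3n}$ with $\phi(a,b,\lambda+\epsilon_j)=e_j\otimes(a,b,\lambda)$ for $\lambda\in[0,2n]$ and $j\in[n]$. Then $H_i$ lists $U_i$ and the eigenvalues, padded with zeros.

Let $\rho_1$ list all monomials of degree at most $n$, including the constant one. The sum $\sum_l\rho_1(H_l)$ determines the multiset of rows of $H$. Indeed, two multisets with equal sums have the same size. Choose a linear form that is injective on their union. Its first $n$ power sums agree on the two multisets, so they coincide by Newton's identities.

Consider the continuous map $\Psi(U,\Lambda,i)\coloneqq(H_i,\sum_l\rho_1(H_l))$. If $\Psi(U,\Lambda,i)=\Psi(U',\Lambda',i')$, then $\Lambda'=\Lambda$ and $U'=\Pi U$ for a permutation taking $i$ to $i'$. By equivariance, $F(U,\Lambda)_i=F(U',\Lambda')_{i'}$. The domain of $\Psi$ is compact, so $\Psi$ is a quotient map onto its image. Hence $F(U,\Lambda)_i=\rho_2(\Psi(U,\Lambda,i))$ for a continuous $\rho_2$, which extends to the ambient Euclidean space by Tietze's theorem. In the row-wise case, use $\Psi\coloneqq H_i$ instead.

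Finally, approximate $\phi,\rho_1,\rho_2$ by MLPs on compact neighborhoods of their sets of inputs. By uniform continuity, the compositions converge uniformly to $F$.
\end{proof}

The next lemma is a small refinement of the factorization in~\cite{sm}.

\begin{lemma}\label{lem:dense}
On $\cC(n)$, there is an encoder of width $2n-2$ that satisfies~\eqref{eq:margin} with fixed $W$ and $\kappa$, and that meets the row-wise condition of Lemma~\ref{lem:real}.
\end{lemma}

\begin{proof}
Let $y_i\coloneqq(\sqrt{\lambda_l-\lambda_1}\,U_{il})_{l=2}^N$, padded with zeros to a row vector in $\Cb^{n-1}$, and let $P_i\coloneqq(\Re y_i,\Im y_i)$. Then $y_iy_j^*=(L-\lambda_1I)_{ij}$. The real-linear function
\[
\ell(u)\coloneqq\Re u+\frac{1-\Re\omega}{\Im\omega}\,\Im u
\]
satisfies $\ell(1)=\ell(\omega)=1$ and $\ell(\bar\omega)=2\Re\omega-1<1$. The score $\ell(-y_iy_j^*)$ is a fixed bilinear form in $P_i$ and $P_j$. It equals $1$ on edges. On non-edges, it equals $0$, or $2\Re\omega-1$, or, on the diagonal, $-\|y_i\|^2$. Dividing by $\min\{1,2-2\Re\omega\}$ gives~\eqref{eq:margin}.
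\end{proof}

We now turn to the bound that is independent of $n$. Its first ingredient compresses an arbitrary eigenbasis into short node identifiers.

\begin{lemma}\label{lem:ids}
There are a linear map $\zeta\colon\Cb^n\to\Cb^\mu$ and a number $\delta>0$ such that, for every input in $\cX(\cC(n,k,\mu))$, the vectors $z_i\coloneqq\zeta(U_i)$ satisfy $\|z_i-z_l\|\ge\delta$ for all $i\neq l$.
\end{lemma}

\begin{proof}
Consider the numbers $\|E(e_i-e_l)\|$, where $i,l$ are nodes of a graph in the class and $E$ is the orthogonal projection onto one of its eigenspaces. There are finitely many of them. Let $\gamma\le\sqrt2$ be the smallest nonzero one, and put $t\coloneqq\gamma/(2\sqrt{2n})<1$. Index the coordinates of $\Cb^\mu$ by residues modulo $\mu$, and define
\[
\zeta(u)\coloneqq\sum_j t^j\,u_j\,e_{j\bmod\mu}.
\]
Fix an input and nodes $i\ne l$. The vector $u\coloneqq U_i-U_l$ has norm $\sqrt2$. The indices belonging to one eigenvalue form an interval of at most $\mu$ integers. Let $J$ be the first such interval on which $u$ is nonzero, let $b\coloneqq\max J$, and let $E$ be the corresponding projection. Then $\sum_{j\in J}|u_j|^2=\|E(e_i-e_l)\|^2\ge\gamma^2$.

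The elements of $J$ have distinct residues, so they contribute a vector of norm at least $t^b\gamma$ to $\zeta(u)$. Earlier indices contribute nothing. Later indices contribute a vector of norm at most $t^{b+1}\|u\|_1\le t^{b+1}\sqrt{2n}=t^b\gamma/2$. Thus $\delta\coloneqq t^n\gamma/2$ works.
\end{proof}

The second ingredient is a bilinear test for membership in a small set of identifiers. It applies the moment curve separately to each color class of a fine cover.

\begin{lemma}\label{lem:test}
Let $Z\subset\Rb^m$ be compact, let $\delta>0$, and put $D\coloneqq(m+1)(2k+1)$. There are a continuous map $v\colon Z\to\Rb^D$ and, for each $0\le s\le k$, a continuous symmetric map $r\colon Z^s\to\Rb^D$ such that $\ip{r(y_1,\dots,y_s)}{v(z)}$ is zero if $z\in\{y_1,\dots,y_s\}$ and positive if $\|z-y_l\|\ge\delta$ for all $l$.
\end{lemma}

\begin{proof}
Enclose $Z$ in an $m$-simplex. Subdivide it barycentrically, at least once, until all simplices have diameter below $\delta/2$. Color each vertex by the dimension of the face whose barycenter it is in the last subdivision. This gives color classes $K_0,\dots,K_m$, and the vertices of each simplex have distinct colors. Name the vertices by distinct integers $p$, and let $b_p$ be the piecewise linear function that is $1$ at $p$ and $0$ at all other vertices. At each point, the $b_p$ sum to one, and at most one per color is nonzero. With $\eta\coloneqq1/(m+2)$, put
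\[
b_p^-\coloneqq\max\{0,b_p-\eta\},\qquad b_p^+\coloneqq\min\{1,b_p/\eta\}.
\]
For a color $a$ and $y\in Z$, define a polynomial in $x$ of degree at most two by
\[
g_{a,y}(x)\coloneqq1+\sum_{p\in K_a}b_p^+(y)\big((x-p)^2-1\big).
\]
At most one coefficient $b_p^+(y)$ in this sum is nonzero. Hence $g_{a,y}\ge0$, and for $p\in K_a$ we have $g_{a,y}(p)=0$ if and only if $b_p^+(y)=1$.

Both $v$ and $r$ have one block of length $2k+1$ per color. Block $a$ of $v(z)$ is $\sum_{p\in K_a}b_p^-(z)(1,p,\dots,p^{2k})$. Block $a$ of $r(y_1,\dots,y_s)$ is the coefficient vector of $\prod_l g_{a,y_l}$. Then
\[
\ip{r(y_1,\dots,y_s)}{v(z)}=\sum_{a=0}^m\sum_{p\in K_a}b_p^-(z)\prod_{l=1}^s g_{a,y_l}(p),
\]
and all terms are nonnegative. If $z=y_l$ for some $l$, every term vanishes, since $b_p^-(z)>0$ implies $b_p^+(z)=1$. Suppose instead that $\|z-y_l\|\ge\delta$ for all $l$. Choose $p$ with $b_p(z)\ge1/(m+1)$, so that $b_p^-(z)>0$. Any two points where $b_p$ is positive are at distance below $\delta$. Thus $b_p(y_l)=0$ for all $l$, and the term indexed by $p$ is positive.
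\end{proof}

We combine the two ingredients as follows.

\begin{lemma}\label{lem:sparse}
On $\cC(n,k,\mu)$, there is an encoder of width $3(2k+1)(2\mu+1)$ that satisfies~\eqref{eq:margin} with a fixed $W$ and $\kappa=0$.
\end{lemma}

\begin{proof}
Take $z_i$ and $\delta$ from Lemma~\ref{lem:ids}. Apply Lemma~\ref{lem:test} to the compact set of all identifiers in $\Cb^\mu=\Rb^{2\mu}$, so that $D=(2\mu+1)(2k+1)$. For a given input, write $v_i\coloneqq v(z_i)$, and write $r(T)\coloneqq r((z_j)_{j\in T})$ for a set $T$ of at most $k$ nodes. Then $\ip{r(T)}{v_j}$ is zero for $j\in T$ and positive for $j\notin T$. For $j\in T$, put
\[
r(T,j)\coloneqq\frac{r(T\setminus\{j\})}{\ip{r(T\setminus\{j\})}{v_j}} .
\]
For $l\in T$, the product $\ip{r(T,j)}{v_l}$ equals $1$ if $l=j$ and $0$ otherwise.

\emph{Definition of the encoder.}
Delete the nodes of $G$ in rounds, where each round removes all nodes with at most $k$ remaining neighbors. By the degeneracy bound, each node $i$ is removed in some round $h_i\in[n]$. The sets
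\[
O_i\coloneqq\{j:A_{ij}=1,\ h_j\ge h_i\},\qquad I_i\coloneqq\{j:A_{ji}=1,\ h_j\ge h_i\}
\]
have at most $k$ elements. For a parameter $\tau\in(0,1)$, define, in decreasing order of $h_i$,
\begin{align*}
x_i&\coloneqq r(O_i)-\sum_{j\in O_i,\ h_j>h_i}\tau^{2(h_j-h_i)}\ip{v_i}{y_j}\,r(O_i,j),\\
y_i&\coloneqq r(I_i)-\sum_{j\in I_i,\ h_j>h_i}\tau^{2(h_j-h_i)}\ip{x_j}{v_i}\,r(I_i,j),
\end{align*}
and let $P_i\coloneqq(\tau^{h_i}x_i,\ \tau^{-h_i}v_i,\ \tau^{h_i}y_i)\in\Rb^{3D}$. Every step commutes with relabeling. On each $\cB(G)$, the data $h_i,O_i,I_i$ are constant, so $P$ is continuous. Thus $P$ defines an encoder. Pairing the first block of $P_i$ with the second block of $P_j$, and the second with the third, gives the fixed bilinear form
\[
M_{ij}=\tau^{h_i-h_j}\ip{x_i}{v_j}+\tau^{h_j-h_i}\ip{v_i}{y_j}.
\]

\emph{Edges.} Let $A_{ij}=1$. There are three cases.
\begin{enumerate}
\item If $h_i<h_j$, then $j\in O_i$ and $\ip{x_i}{v_j}=-\tau^{2(h_j-h_i)}\ip{v_i}{y_j}$.
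\item If $h_i>h_j$, then $i\in I_j$ and $\ip{v_i}{y_j}=-\tau^{2(h_i-h_j)}\ip{x_i}{v_j}$.
\item If $h_i=h_j$, then $j\in O_i$ and $i\in I_j$, and both inner products vanish.
\end{enumerate}
In each case, $M_{ij}=0$.

\emph{Non-edges.} Let $A_{ij}=0$, possibly with $i=j$. Then $j\notin O_i$ and $i\notin I_j$, so $\ip{r(O_i)}{v_j}$ and $\ip{v_i}{r(I_j)}$ are positive. By compactness, both are at least $2\beta$, for some $\beta>0$ independent of the input and the pair. By induction, $x_i$ and $y_i$ are polynomials in $\tau$ whose coefficients are continuous on each $\cB(G)$ and whose constant terms are $r(O_i)$ and $r(I_i)$. They therefore converge to these terms as $\tau\to0$, uniformly over all inputs. Fix $\tau$ so small that $\ip{x_i}{v_j}\ge\beta$ and $\ip{v_i}{y_j}\ge\beta$ for all inputs and all non-edges. One of the factors $\tau^{\pm(h_i-h_j)}$ is at least one, so $M_{ij}\ge\beta$.

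Hence $S\coloneqq-M/\beta$ satisfies~\eqref{eq:margin} with $\kappa=0$.
\end{proof}

\subsection{Obstructions from the space of eigenbases}

For an orthogonal representation $V$, let $\Fr(V)$ be the space of ordered orthonormal bases of the complex space $V\otimes\Cb$, with the induced action. We need two nonvanishing results. The first is a classical computation; compare~\cite{bb}.

\begin{lemma}\label{lem:classes}
\leavevmode
\begin{enumerate}
\item[(a)] Let $m$ be a power of two, let $\Gamma=\Zb_2$ act on $Y=\mathrm{U}(m)$ by negation, and let $V$ be the sign representation. Then $\bar w_{2m-1}(V)\neq0$ in $H^*(Y_\Gamma)$.
\item[(b)] Let $V$ be the reduced regular representation of $\Gamma=\Zb_2^t$, and let $Y=\Fr(V)$. Then $\bar w_{2^t-1}(V)\ne0$ in $H^*(Y_\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V'$ be an orthogonal representation of $\Gamma=\Zb_2^t$ of dimension $p$. Write $R\coloneqq H^*(B\Gamma)$ and $w_j\coloneqq w_j(V')$. Suppose that the nonzero classes among $w_1,\dots,w_p$ form a regular sequence. Since they are homogeneous, so do their squares, in any order. We claim that
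\begin{equation}\label{eq:kernel}
\ker\big(R\to H^*(\Fr(V')_\Gamma)\big)=(w_1^2,\dots,w_p^2).
\end{equation}
Let $X_s$ be the bundle of orthonormal complex $s$-frames in $V'\otimes\Cb$ over $B\Gamma$, so that $X_0=B\Gamma$ and $X_p=\Fr(V')_\Gamma$. Let $J_s\coloneqq(w_p^2,\dots,w_{p-s+1}^2)$. We show by induction that $H^*(X_s)$ is a nonzero free $R/J_s$-module. This is clear for $s=0$.

The space $X_{s+1}$ is the sphere bundle of the orthogonal complement of the frame over $X_s$. This complement has real rank $2(p-s)$ and total class $w(V'\otimes\Cb)=w(V')^2$. Its top class is thus the image of $e\coloneqq w_{p-s}^2$. If $e=0$ in $R$, then $J_{s+1}=J_s$, the sequence~\eqref{eq:gysin} splits, and $H^*(X_{s+1})\cong H^*(X_s)^{\oplus2}$. Otherwise, multiplication by $e$ is injective on $R/J_s$, and hence on $H^*(X_s)$. Then $H^*(X_{s+1})\cong H^*(X_s)/eH^*(X_s)$, which is nonzero and free over $R/J_{s+1}$. This completes the induction. The kernel in~\eqref{eq:kernel} is the annihilator of the $R$-module $H^*(X_p)$, so it equals $J_p$.

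For (a), let $V'$ be the sum of $m$ sign representations, so that $\Fr(V')=\mathrm{U}(m)$. We have $w(V')=(1+x)^m=1+x^m$, so the kernel is $(x^{2m})$. Since $\bar w(V)=\sum_jx^j$, the class $\bar w_{2m-1}(V)=x^{2m-1}$ survives.

For (b), the case $t=0$ says that $1\ne0$. For $t\ge1$, take $V'=V$. The kernel is $(Q_0^2,\dots,Q_{t-1}^2)$. Thus $w(V)^2=1$ over $Y_\Gamma$, and $\bar w_{2^t-1}(V)$ is the image of $Q_0$. In the polynomial ring $\Fb_2[Q_0,\dots,Q_{t-1}]$, the element $Q_0$ is not in the ideal generated by the squares. Since $R$ is free over this ring, the same holds in $R$.
\end{proof}

The following lemma transfers the criterion of Cohen and Handel~\cite{ch} to encoders. For a fixed graph, we abbreviate $F(U,\Lambda)$ by $F(U)$.

\begin{lemma}\label{lem:criterion}
For finitely many indices $b$, let a finite group $\Gamma_b$ act on a compact manifold $Y_b$ and on a real vector space $V_b$, with $\bar w_{f_b}(V_b)\neq0$ in $H^*((Y_b)_{\Gamma_b})$. Suppose that $\Gamma=\prod_b\Gamma_b$ acts on $G$ by automorphisms, that $V=\bigoplus_bV_b$ is a subrepresentation of $\Rb^N$, and that there is a continuous $\Gamma$-equivariant map $\iota$ from $Y=\prod_bY_b$ to $\cB(G)$. Let $F$ be an encoder of width $d$ such that $F(U)^\top$ is injective on $V$ for all $U\in\cB(G)$. Then $d\ge\sum_b(\dim V_b+f_b)$.
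\end{lemma}

\begin{proof}
Since $F(\Pi U)^\top\Pi u=F(U)^\top u$, the map $(y,u)\mapsto F(\iota(y))^\top u$ from $Y\times V$ to $\Rb^d$ is $\Gamma$-invariant. It is linear and injective in $u$, so it embeds the bundle of $V$ over $Y_\Gamma=\prod_b(Y_b)_{\Gamma_b}$ in a trivial bundle of rank $d$. The class $\bar w(V)$ is the cross product of the classes $\bar w(V_b)$. By the K\"unneth theorem, its component of multidegree $(f_b)_b$ is nonzero. Hence $\sum_bf_b\le d-\dim V$.
\end{proof}

\begin{lemma}\label{lem:invol}
Let $m$ be a power of two. Let $\sigma_1,\dots,\sigma_k$ be automorphisms of $G$ of order two that move pairwise disjoint sets of nodes, and let $a_b$ be a node moved by $\sigma_b$. Suppose that, on the $(-1)$-eigenspace of each $\sigma_b$, all eigenvalue multiplicities of $L$ are divisible by $m$. Let $F$ be an encoder of width $d$ such that the $k$ vectors $F(U)_{a_b}-F(U)_{\sigma_b(a_b)}$ are linearly independent for all $U\in\cB(G)$. Then $d\ge2mk$.
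\end{lemma}

\begin{proof}
Let $E_b\subseteq\Cb^N$ be the $(-1)$-eigenspace of $\sigma_b$. These spaces are mutually orthogonal and $L$-invariant, and $\sigma_b$ fixes $E_b^\perp$ pointwise. Choose $U^0\in\cB(G)$ such that each column lies in some $E_b$ or is orthogonal to all of them. Split the columns in $E_b$ into groups of $m$ with a common eigenvalue. For $(T_1,\dots,T_k)\in\mathrm{U}(m)^k$, multiply each group in $E_b$ on the right by $T_b$. The result $\iota(T_1,\dots,T_k)$ is again an eigenbasis, and applying $\sigma_b$ to it replaces $T_b$ by $-T_b$. Now apply Lemma~\ref{lem:criterion}, with $V_b$ spanned by $e_{a_b}-e_{\sigma_b(a_b)}$ and with $f_b=2m-1$ from Lemma~\ref{lem:classes}(a).
\end{proof}

\subsection{The optimal width}

The lower bound uses two families of DAGs. The first one has simple spectrum.

\begin{lemma}\label{lem:tournament}
For $N\ge2$, the DAG with edges $i\to j$ for all $i<j$ in $[N]$ has simple spectrum, and each of its out-adjacency-identifying embeddings has width at least $N-1$.
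\end{lemma}

\begin{proof}
We have $L=(N-1)I-K$, where $(Ku)_i=\omega\sum_{j>i}u_j+\bar\omega\sum_{j<i}u_j$. If $Ku=\lambda u$, then subtracting consecutive rows gives $(\lambda+\omega)u_{i+1}=(\lambda+\bar\omega)u_i$. Since $\lambda$ is real and $\omega$ is not, $u_1$ determines $u$. Thus the spectrum is simple.

By~\eqref{eq:id}, the matrix with entries $S_{iN}-S_{ij}=P_iW(P_N-P_j)^\top$, for $i,j\in[N-1]$, is triangular with positive diagonal. Its rank $N-1$ is at most the width.
\end{proof}

The second family has many symmetries but small multiplicities. Let $G_k$ have the $4k$ nodes $s_i^\pm,a_i^\pm$ for $i\in[k]$. The out-neighbors of $s_i^\pm$ are the node $a_i^\pm$ with the same sign and both nodes $a_j^+,a_j^-$ for every $j<i$. There are no other edges, so $G_k$ is a DAG. Let $\sigma_i$ be the automorphism that exchanges $s_i^+$ with $s_i^-$ and $a_i^+$ with $a_i^-$.

\begin{lemma}\label{lem:gadget}
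The DAG $G_k$ has degeneracy at most $k$ and eigenvalue multiplicities at most $3$.
\end{lemma}

\begin{proof}
Put $c_i\coloneqq k+1-2i$. Then $s_i^\pm$ has degree $k-c_i$, and $a_i^\pm$ has degree $k+c_i$. Deleting all nodes of degree at most $k$ leaves a bipartite graph with $2\lfloor k/2\rfloor\le k$ nodes on each side. Hence the degeneracy is at most $k$.

All edges go from $s$-nodes to $a$-nodes. Conjugating $L$ by the diagonal matrix with entries $1$ on $s$-nodes and $\bar\omega$ on $a$-nodes therefore gives the ordinary Laplacian, with which we work from now on. The space $\Cb^{4k}$ splits into the $(-1)$-eigenspaces of the $\sigma_i$ and their common fixed space. Fix $\lambda\in\Rb$, and put $\xi\coloneqq k-\lambda$.

On the $(-1)$-eigenspace of $\sigma_i$, the Laplacian acts by $\left(\begin{smallmatrix}k-c_i&-1\\-1&k+c_i\end{smallmatrix}\right)$. It has the eigenvalue $\lambda$ exactly if $c_i^2=\xi^2-1$, and then with multiplicity one.

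A $\lambda$-eigenvector in the common fixed space takes values $x_i$ on $s_i^\pm$ and $y_i$ on $a_i^\pm$, where
\[
(\xi-c_i)x_i-y_i=2\sum_{j<i}y_j,\qquad(\xi+c_i)y_i-x_i=2\sum_{j>i}x_j .
\]
Imposing $\sum_jx_j=0$ lowers the dimension of the solution space by at most one. It turns the second equation into $x_i+(\xi+c_i)y_i=-2\sum_{j<i}x_j$. The resulting system is block triangular. Its diagonal blocks $\left(\begin{smallmatrix}\xi-c_i&-1\\1&\xi+c_i\end{smallmatrix}\right)$ are nonzero and have determinant $\xi^2-c_i^2+1$. Its nullity is thus at most the number of $i$ with $c_i^2=\xi^2+1$.

In total, the multiplicity of $\lambda$ is at most
\[
1+|\{i:c_i^2=\xi^2+1\}|+|\{i:c_i^2=\xi^2-1\}| .
\]
Each set has at most two elements. One of them is empty, since no two squares of integers differ by two.
\end{proof}

We can now prove the main result.

\begin{restated}[Theorem~\ref{th:main}, restated]
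For $n\ge2$ and $k,\mu\ge1$, we have $\frac14\min\{n,k\mu\}\le d^*(\cD(n,k,\mu))\le d^*(\cC(n,k,\mu))\le\min\{2n-2,\,3(2k+1)(2\mu+1)\}$. The upper bound holds with~\eqref{eq:margin} for fixed $W$ and $\kappa$, and with exact reconstruction by a single mLPE.
\end{restated}

\begin{proof}
Lemmas~\ref{lem:dense} and~\ref{lem:sparse} give an encoder of the stated width that satisfies~\eqref{eq:margin}, and hence~\eqref{eq:id}. By Lemma~\ref{lem:real}, it is a uniform limit of mLPEs. The encoder is bounded, so the scores also converge uniformly. Once all score errors are below $\frac12$, thresholding at $\kappa-\frac12$ returns $A$ on every input. The middle inequality holds because $\cD(n,k,\mu)\subseteq\cC(n,k,\mu)$.

For the lower bound, let $F$ be an encoder of width $d$ on $\cD(n,k,\mu)$ whose values are all out-adjacency-identifying. The matrix $W$ may depend on the input. Lemma~\ref{lem:tournament} with $N=\min\{n,k+1\}$ gives $d\ge\min\{n-1,k\}$. This proves the claim if $\mu\le4$ or $k\ge n/4$.

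Otherwise, $\min\{\mu/3,n/(4k)\}>1$. Let $m$ be the largest power of two not exceeding this minimum, and let $G$ consist of $m$ disjoint copies of $G_k$. By Lemma~\ref{lem:gadget}, $G\in\cD(n,k,\mu)$. Let each $\sigma_i$ act on all copies simultaneously. On its $(-1)$-eigenspace, $L$ is a direct sum of $m$ equal blocks, so all multiplicities there are divisible by $m$.

Fix $U\in\cB(G)$, let $P\coloneqq F(U)$, and let $W$ witness~\eqref{eq:id}. In the first copy, put $\Delta_j\coloneqq P_{a_j^+}-P_{a_j^-}$. For $j<i$, both $a_j^+$ and $a_j^-$ are out-neighbors of $s_i^+$, so $P_{s_i^+}W\Delta_j^\top=0$. For $j=i$, only $a_i^+$ is, so $P_{s_i^+}W\Delta_i^\top>0$. Hence $\Delta_1,\dots,\Delta_k$ are linearly independent. Lemma~\ref{lem:invol} gives
\[
d\ge2mk>\min\{k\mu/3,\ n/4\}\ge\tfrac14\min\{n,k\mu\}.\qedhere
\]
\end{proof}

\subsection{All digraphs and almost all trees}

\begin{proof}[Proof of Theorem~\ref{th:all}]
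The upper bound follows from Lemmas~\ref{lem:real} and~\ref{lem:dense}. For the lower bound, let $G$ be the complete digraph on $n$ nodes, so that $L=nI-\mathbf 1\mathbf 1^\top$. Let $V\subset\Rb^n$ consist of the vectors with sum zero.

If $P$ is out-adjacency-identifying, then row $i$ of $S$ is constant off the diagonal, and its diagonal entry is smaller by some $g_i>0$. For $u\in V$, this gives $(Su)_i=-g_iu_i$. Thus $S=PWP^\top$ is injective on $V$, and so is $P^\top$.

Write $n=\sum_{b=1}^{\alpha(n)}2^{t_b}$, and partition the nodes into blocks of these sizes. Let $\Gamma_b=\Zb_2^{t_b}$ act on block $b$ by translation. The space $V_b$ of vectors in $V$ supported on block $b$ is its reduced regular representation. We have $V=V_0\oplus\bigoplus_{b\ge1}V_b$, where $V_0$ consists of the vectors in $V$ that are constant on each block. It has dimension $\alpha(n)-1$ and trivial action.

The space of all block-constant vectors is $L$-invariant; fix an orthonormal eigenbasis of it. Every vector in $V_b\otimes\Cb$ is an eigenvector with eigenvalue $n$. Appending orthonormal bases of these spaces therefore defines an equivariant map $\prod_{b\ge1}\Fr(V_b)\to\cB(G)$. Apply Lemma~\ref{lem:criterion}, with $f_b=2^{t_b}-1$ from Lemma~\ref{lem:classes}(b) for $b\ge1$, and with the trivial group, a one-point space, and $f_0=0$ for $V_0$. We obtain
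\[
d\ge(n-1)+\sum_{b\ge1}(2^{t_b}-1)=2n-1-\alpha(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trees}]
A \emph{fork} in an oriented tree consists of two leaves $a^+,a^-$ and their distinct neighbors $s^+,s^-$, where $s^+$ and $s^-$ have degree two, share their other neighbor, and the two pendant paths are oriented alike. Exchanging the two paths is an automorphism. On its $(-1)$-eigenspace, $L$ acts by a Hermitian $2\times2$ matrix with diagonal $(2,1)$ and off-diagonal entries of modulus one. The eigenvalues of this matrix are $(3\pm\sqrt5)/2$, regardless of the orientation.

Suppose that $G$ has $M\ge1$ pairwise disjoint forks, and let $m$ be the largest power of two with $m\le M$. Let $\sigma$ exchange the paths in $m$ of these forks simultaneously. On the $(-1)$-eigenspace of $\sigma$, both eigenvalues of $L$ have multiplicity $m$.

Consider one of these forks. If $F(U)_{a^+}=F(U)_{a^-}$ for some $U$, then the transposition of $a^+$ and $a^-$ fixes $F(U)$, and hence fixes $\mathrm{Dec}(F(U))=A$. This is impossible, because $s^+$ is adjacent to $a^+$ but not to $a^-$. So the difference never vanishes, and Lemma~\ref{lem:invol} with $k=1$ gives
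\[
d\ge2m>M .
\]
In particular, a root with $2m$ pendant paths of two nodes each, all oriented away from the root, has $n=4m+1$ nodes and requires $d\ge(n-1)/2$.

Finally, let $T$ be the rooted tree whose root has five children, each with a single child that is a leaf. By the result on random trees in Appendix~\ref{app:back}, there is a constant $c>0$ such that a $1-o(1)$ fraction of labeled trees have a rooting with at least $cn$ fringe subtrees isomorphic to $T$. Distinct fringe subtrees of the same size are disjoint. Each of the five pendant paths in a copy of $T$ has two edges, and thus four possible orientations. In every orientation of the tree, two of these paths are therefore oriented alike and form a fork. Hence $M\ge cn$ for every orientation, and $d\ge cn$.
\end{proof}

\end{document}
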